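# A short proof of asymptotic normality for the isotonic estimator in the oriented cylinder model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oriented cylinder model, the distributions of the squared radius, aspect ratio, surface area and volume of a cylinder are estimated from rectangular profiles. McGarrity, Sietsma and Jongbloed (2014) found that isotonizing the plug-in estimator halves its asymptotic variance. We prove this by showing that the error of the isotonic estimator equals a centered, truncated sample mean, up to a negligible term. The remainder is controlled by one elementary integral and Doob's inequality, and no convergence of stochastic processes is needed. The proof covers all four quantities at positive arguments. We also show that the statement at the argument zero is false, and that the smoothness assumption cannot in general be read as one-sided.

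## 1. Introduction

A planar cut through an opaque material shows profiles of the objects inside it, and large objects are cut more often than small ones. Recovering a size distribution from such profiles is a problem that goes back to Wicksell (1925), who considered spheres. To describe bands in steel, McGarrity, Sietsma and Jongbloed (2014), henceforth MSJ, replaced the spheres by parallel cylinders. Their main result, Theorem 5, says that an isotonic estimator is asymptotically normal at rate $\sqrt{n/\ln n}$, with half the variance of the plug-in estimator.

For spheres, this result is due to Groeneboom and Jongbloed (1995), who used argmax functionals of a localized process. Sen and Woodroofe (2012) treated triangular arrays. They proved weak convergence of the localized process with the maximal inequality of Kim and Pollard (1990), and then localized the concave majorant. Gili, Jongbloed and van der Vaart (2023) established adaptivity and efficiency.

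The simplest earlier proof known to us, and the closest to ours, is that of Wang and Woodroofe (2007). They obtain a local Kiefer–Wolfowitz theorem from moment bounds on increments, tightness in $C[-1,1]$ and Marshall's lemma for a localized majorant. They then enclose the estimator between two chord slopes and find the limit law of each. None of these four papers covers the cylinder model, in which the singularity of the estimator moves with the unbounded random height.

In this paper we keep the chord inequality of Wang and Woodroofe and replace the rest of the argument. Subtracting a truncated sample mean at the outset leaves a remainder that a single weighted estimate controls at all scales. This estimate gives a straight line above the integrated plug-in estimator, and the theorem follows. Tightness, chaining, covariance calculations and localization of the majorant are not needed.

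Sections 2 and 3 recall the model and the estimators. The truncated mean is studied in Section 4, and the theorem is proved in Section 5. Section 6 compares our hypotheses with those of MSJ. The Appendix, which the proof does not use, contains a sufficient condition and the two counterexamples.

## 2. Cylinder model

The squared radius $X$ and height $H$ of a cylinder have a joint density $f$ on $(0,\infty)^2$. The following is assumed throughout.

**Assumption A1.** $m=E_f[\sqrt X]<\infty$.

Write
$$\kappa(y)=y^{-1/2}1_{[y>0]},\qquad \kappa_b(y)=y^{-1/2}1_{[y>b]}.$$
The squared half-width $Z$ and height $H$ of an observed rectangle have density
$$g(z,h)=\frac1{2m}\int_0^\infty\kappa(x-z)f(x,h)\,dx,\qquad z\ge0,\tag{1}$$
with $g=0$ for $z<0$. Unless subscripted, $P$ and $E$ refer to the observations.

The quantity of interest is $T=p(H;X)$, where $p(h;x)$ is one of
$$x,\qquad \sqrt x/h,\qquad 2\pi(x+h\sqrt x),\qquad \pi hx.$$
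These are the squared radius, aspect ratio, surface area and volume. Let $q(h;\cdot)$ be the inverse of $p(h;\cdot)$, and $\dot q$ its derivative. In each case $x\,\partial_xp/p\in[\frac12,1]$, so
$$1\le \frac{u\,\dot q(h;u)}{q(h;u)}\le2,\qquad h,u>0.\tag{2}$$
Since $\int\kappa(x-z)\kappa(z-a)\,dz=\pi1_{[x>a]}$, the distribution function $F_T$ of $T$ under $f$ satisfies
$$N(u):=E\,\kappa\bigl(Z-q(H;u)\bigr)=\frac{\pi}{2m}\bigl(1-F_T(u)\bigr).\tag{3}$$

## 3. Nonparametric estimation

Let $(Z_i,H_i)$, $1\le i\le n$, be independent with density $g$. Define the plug-in estimator of $N$ and two primitives by
$$\widetilde N_n(u)=\frac1n\sum_{i=1}^n\kappa\bigl(Z_i-q(H_i;u)\bigr),\qquad U_n(s)=\int_0^s\widetilde N_n(u)\,du,\qquad U(s)=\int_0^sN(u)\,du.$$
The function $U_n$ is continuous, nondecreasing and eventually constant. Let $U_n^*$ be its least concave majorant on $[0,\infty)$. The isotonic estimator $\widehat N_n$ is the right derivative of $U_n^*$.

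**Assumption A2.** $\int_0^\infty N(u)\,du<\infty$.

Under A2, the law of large numbers gives $U_n(s)\to U(s)$ for each $s\in[0,\infty]$. The functions are monotone and the limit is bounded and continuous, so
$$\|U_n-U\|_\infty\to0\quad\text{almost surely}.\tag{4}$$

## 4. Asymptotic distribution of a truncated plug-in estimator

Fix $t$ with $F_T(t)<1$, and put
$$Q=q(H;t),\qquad D=Z-Q,\qquad \delta=\delta_n=\sqrt{\ln n/n}.$$
The density of $D$ is $\tau_q(z)=\int_0^\infty g(z+q(h;t),h)\,dh$. Write $\tau=\tau_q(0)$. By (1), $\tau=E_f[\kappa(X-Q)]/(2m)>0$.

**Assumption A3.** $\tau<\infty$, and $\int_0^z\tau_q(y)\,dy=\tau z+o(z)$ as $z\to0$ from either side.

This holds whenever $\tau_q$ is finite and continuous at $0$. Define the centered, truncated mean
$$\xi_n(b)=\frac1n\sum_{i=1}^n\bigl(\kappa_b(D_i)-E\kappa_b(D)\bigr).$$

**Lemma 1.** *Suppose that A3 holds, at least for $z\downarrow0$. If $b=b_n\ge1/n$ and $\ln(1/b)/\ln n\to\theta>0$, then $\xi_n(b)/\delta\leadsto\mathcal N(0,\theta\tau)$.*

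*Proof.* We have $0\le E\kappa_b(D)\le N(t)$ and
$$E\kappa_b(D)^2=\int_b^\infty z^{-2}P(b<D\le z)\,dz\sim\tau\ln(1/b).$$
So the variance of $\xi_n(b)/\delta$ tends to $\theta\tau$. Its independent centered summands are bounded by $(bn\ln n)^{-1/2}\to0$, and Lindeberg's theorem applies. ∎

## 5. Asymptotic distribution of the isotonic estimator

**Theorem 1.** *Let $t>0$, and suppose that $F_T$ has a positive derivative at $t$. Under A1–A3,*
$$\widehat N_n(t)-N(t)=\xi_n(\delta)+o_P(\delta).\tag{5}$$
*Consequently,*
$$\sqrt{\frac n{\ln n}}\bigl(\widehat N_n(t)-N(t)\bigr)\leadsto\mathcal N\Bigl(0,\frac12\tau_q(0)\Bigr).\tag{6}$$

Since $\ln(1/\delta)\sim\frac12\ln n$, (6) follows from (5) and Lemma 1. The proof of (5) uses two further lemmas.

### 5.1. A maximal inequality

Up to its constant, the next bound is a special case of the inequalities in Pollard (1990). We give a direct proof, using a randomization in the spirit of Maurey's empirical method.

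**Lemma 2.** *Let $\varphi_1,\dots,\varphi_n$ be i.i.d. measurable processes on $[a,b]$, and suppose that $L_i=\int_a^b|\varphi_i|$ has a finite second moment. Then*
$$E\sup_{a\le s\le b}\Bigl|\frac1n\sum_{i=1}^n\int_a^s(\varphi_i-E\varphi_i)\Bigr|\le4\sqrt{E[L_1^2]/n}.$$

*Proof.* Given the processes, draw independent points $Y_i$ with densities $|\varphi_i|/L_i$, omitting indices with $L_i=0$. Put $c_i=L_i\operatorname{sgn}\varphi_i(Y_i)$. Then $\int_a^s\varphi_i$ is the conditional mean of $c_i1_{[Y_i\le s]}$. Symmetrization with independent random signs $\epsilon_i$, followed by Jensen's inequality, bounds the left side by
$$\frac2n\,E\sup_s\Bigl|\sum_i\epsilon_ic_i1_{[Y_i\le s]}\Bigr|.$$
Condition on everything but the signs. The sums are then partial sums of the independent centered variables $\epsilon_ic_i$, taken in increasing order of $Y_i$. By Doob's $L^2$ inequality, the supremum has conditional mean at most $2(\sum_iL_i^2)^{1/2}$. The mean of this is at most $2(nE[L_1^2])^{1/2}$. ∎

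### 5.2. The contribution of one observation

Below, $\lesssim$ hides constants that depend only on $t$ and the model. On $I=[t/2,3t/2]$ define
$$\omega(u)=\frac{\delta}{(\delta+|u-t|)^2},\qquad\varphi(u)=\omega(u)\bigl[\kappa(Z-q(H;u))-\kappa_\delta(D)\bigr],\qquad L=\int_I|\varphi|.$$

**Lemma 3.** *Under A3, with $t>0$,*
$$E\bigl[L;\,|D|\le1/n\bigr]=O(n^{-1/2}),\qquad E\bigl[L^2;\,|D|>1/n\bigr]=o(\ln n).$$

*Proof.* For all real $y$,
$$\int_{\mathbb R}\frac{|\kappa(y-x)-\kappa_1(y)|}{(1+|x|)^2}\,dx\lesssim\frac1{1+|y|}.\tag{7}$$
Indeed, for $|y|\le1$ the integral is at most $4$. For $|y|>1$, use $(1+|x|)^2\ge|x|^{3/2}$ and substitute $x=|y|v$. This gives the bound $|y|^{-1}\int|\kappa(\pm1-v)-\kappa(\pm1)|\,|v|^{-3/2}dv$, in which the integral is finite.

By (2), $\dot q(H;u)/Q$ lies between $1/(8t)$ and $16/t$ on $I$. Put $\beta=Q\delta$ and substitute $x=(q(H;u)-Q)/\beta$, so that $\omega(u)\,du\lesssim(1+|x|)^{-2}dx$. Then (7) with $y=D/\beta$, together with $\int_I\omega\le2$, gives
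$$L\lesssim\frac{\sqrt\beta}{\beta+|D|}+|\kappa_\beta(D)-\kappa_\delta(D)|\lesssim|D|^{-1/2}.\tag{8}$$
By A3, $P(|D|\le z)\lesssim z$ for all $z>0$. The first assertion follows.

For the second, fix $\Lambda>1$ and let $J=\{h:1/\Lambda\le q(h;t)\le\Lambda\}$. If $H\in J$, the middle expression in (8) is at most $C_\Lambda\sqrt\delta/(\delta+|D|)$, because its second term vanishes unless $\delta/\Lambda\le D\le\Lambda\delta$. Hence
$$E[L^2;\,H\in J]\lesssim C_\Lambda^2\int_0^\infty\frac{2\delta}{(\delta+z)^3}P(|D|\le z)\,dz=O(1).$$

It remains to treat $H\notin J$. Let $\gamma_\Lambda=\int_{J^c}g(q(h;t),h)\,dh$, which tends to $0$ as $\Lambda\to\infty$ because $\tau<\infty$. Since $\kappa$ is lower semicontinuous, so is $g(\cdot,h)$ on $(0,\infty)$, by (1) and Fatou's lemma. Fatou's lemma in $h$ then gives
$$\liminf_{z\downarrow0}\frac{P(|D|\le z,\,H\in J)}{2z}\ge\int_Jg(q(h;t),h)\,dh=\tau-\gamma_\Lambda.$$
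By A3, therefore, $P(|D|\le z,\,H\notin J)\le2\gamma_\Lambda z+o(z)$. With (8), this yields
$$E\bigl[L^2;\,|D|>1/n,\,H\notin J\bigr]\lesssim\int_{1/n}^\infty z^{-2}P(|D|\le z,\,H\notin J)\,dz\le(2\gamma_\Lambda+o(1))\ln n,$$
where the hidden constant does not depend on $\Lambda$. Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

### 5.3. Proof of Theorem 1

Write $\xi_n=\xi_n(\delta)$ and $a_n=N(t)+\xi_n$. For $s\ge0$,
$$U_n(s)-U_n(t)-a_n(s-t)=M(s)+R_n(s),\tag{9}$$
where
$$M(s)=\int_t^s\bigl(N(u)-N(t)\bigr)du,\qquad R_n(s)=\int_t^s\bigl(\widetilde N_n(u)-N(u)-\xi_n\bigr)du.$$
By (3), $N$ is nonincreasing and $N'(t)<0$. So $M$ is concave, and there are constants $c,C>0$ with
$$-C(s-t)^2\le M(s)\le-c(s-t)^2\ \text{ on }I,\qquad M(s)\le-c|s-t|\ \text{ off }I.\tag{10}$$

*Step 1: the remainder.* For $s\in I$, let
$$G_n(s)=\int_t^s\omega\,dR_n=\frac1n\sum_{i=1}^n\int_t^s(\varphi_i-E\varphi_i),$$
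where $\varphi_i$ is the process of Section 5.2 for the $i$th observation. Apply Lemma 2 to $\varphi_i1_{[|D_i|>1/n]}$, and bound the other part by the triangle inequality. By Lemma 3,
$$E\sup_I|G_n|\le8\sqrt{E[L^2;\,|D|>1/n]/n}+2E[L;\,|D|\le1/n]=o(\delta).$$
Thus $\rho_n:=4\delta^{-1}\sup_I|G_n|=o_P(1)$. Since $1/\omega(u)$ increases with $|u-t|$, integration by parts in $R_n(s)=\int_t^s(1/\omega)\,dG_n$ gives
$$|R_n(s)|\le\frac{2\sup_I|G_n|}{\omega(s)}\le\rho_n\bigl(\delta^2+(s-t)^2\bigr),\qquad s\in I.\tag{11}$$
Off $I$, (4) and Lemma 1 give
$$|R_n(s)|\le\bigl(4t^{-1}\|U_n-U\|_\infty+|\xi_n|\bigr)|s-t|=o_P(1)\,|s-t|.\tag{12}$$

*Step 2: a line above $U_n$.* By (10)–(12), with probability tending to one, $M+R_n\le\rho_n\delta^2$ on all of $[0,\infty)$. By (9), the line $s\mapsto U_n(t)+\rho_n\delta^2+a_n(s-t)$ then lies above $U_n$, and hence above $U_n^*$. In particular,
$$U_n^*(t)\le U_n(t)+\rho_n\delta^2.\tag{13}$$

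*Step 3: two chords.* Fix $\varepsilon\in(0,1)$ and put $r=\varepsilon\delta$. Since $U_n^*$ is concave and $U_n^*\ge U_n$, for large $n$,
$$\frac{U_n(t+r)-U_n^*(t)}r\le\widehat N_n(t)\le\frac{U_n^*(t)-U_n(t-r)}r.$$
Insert (13) and (9), and then (10) and (11). With probability tending to one,
$$|\widehat N_n(t)-a_n|\le\frac{\rho_n\delta^2+Cr^2+\rho_n(\delta^2+r^2)}r\le\Bigl(C\varepsilon+\frac{3\rho_n}\varepsilon\Bigr)\delta.$$
As $\rho_n=o_P(1)$ and $\varepsilon$ is arbitrary, (5) follows. ∎

## 6. Discussion

Expansion (5) explains the factor one half. The plug-in estimator collects its variance evenly on the logarithmic scale from $1/n<D<1$. Isotonization removes the fluctuations from $D\le\delta$, which is asymptotically half of that range.

Bounds like (11) are usually proved by applying a maximal inequality on a sequence of shells, as in Kim and Pollard (1990). Using a weight and integrating by parts instead is the idea behind the Hájek–Rényi inequality. Here it suffices for the whole proof, because subtracting $\kappa_\delta(D)$ removes the logarithm from the second moment.

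**Relation to Theorem 5 of MSJ.** That theorem asserts (6) for $t\ge0$ when $F_T$ has a positive continuous density near $t$, under their Assumptions 1, 4 and 8. Assumptions 1 and 8 are A1 and A2. Assumption 4 asks for a continuous, bounded derivative $\tau_q'$ on a right neighborhood of $0$. If $\tau_q'(0)$ is an ordinary derivative, then $\tau_q$ is continuous at $0$ and A3 holds. With this reading, Theorem 1 gives their theorem for every $t>0$ and all four quantities, under weaker smoothness and with no moment condition on $H$.

Two cases remain, and both are treated in the Appendix.

* **A one-sided derivative at $0$.** If Assumption 4 is read in this way, A3 still holds for the squared radius. It also holds for surface area and volume under the moment condition $E[H^{5+\varepsilon}]<\infty$, which is MSJ's Assumption 2 (Proposition 1). With no further condition, (6) can fail for each of the three quantities involving $H$ (Proposition 2).
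* **The point $t=0$.** Here (6) is false (Proposition 3). MSJ's Corollary 3 involves $\widehat N_n(0)$, and we do not claim it.

These remarks concern the statement in the article. We have not consulted its supplement, where the original proof appears.

## Appendix: The scope of the assumptions

Attach to each rectangle its cylinder, so that $(X,H,Z)$ has density $\kappa(x-z)f(x,h)/(2m)$ for $z>0$. Put $\Delta=X-Q$, which has the sign of $T-t$. Then
$$\tau_q(y)=\frac1{2m}E_f\bigl[\kappa(\Delta-y)1_{[y\ge-Q]}\bigr].\tag{14}$$

**Proposition 1.** *If $\tau<\infty$, then A3 holds for $z\downarrow0$. If also $t>0$, $F_T$ is differentiable at $t$ and $E[Q^{-2}]<\infty$, then A3 holds in full.*

For the squared radius, $Q$ is constant. For volume, surface area and aspect ratio, $Q^{-2}$ is at most a constant times $H^2$, $1+H^4$ and $H^{-4}$, respectively.

*Proof.* If $\Delta>0$, the average of the integrand in (14) over $y$ between $0$ and $z$ is at most $2\kappa(\Delta)$. It tends to $\kappa(\Delta)$ as $z\downarrow0$, and also as $z\uparrow0$ when $t>0$. By dominated convergence, these cylinders contribute $\tau z+o(z)$ to $\int_0^z\tau_q$.

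Cylinders with $\Delta\le0$ contribute only on the left. It remains to show that $P(-z<D<\Delta\le0)=o(z)$ as $z\downarrow0$. Fix $\varepsilon>0$. The moment condition gives $P(Q\le\sqrt z/\varepsilon)=o(z)$. If $Q>\sqrt z/\varepsilon$ and $-z<\Delta\le0$, then (2) gives
$$1\ge T/t\ge X/Q>1-\varepsilon\sqrt z.$$
This event has $P_f$-probability $\lesssim\varepsilon\sqrt z$, and on it $\int_{-z}^0\kappa(\Delta-y)\,dy\le2\sqrt z$. Its contribution is therefore $\lesssim\varepsilon z$, and $\varepsilon$ is arbitrary. ∎

**Proposition 2.** *Let $T$ be the aspect ratio, surface area or volume, and let $t=1$. There is a model satisfying A1 and A2 in which $T$ is uniform on $(\frac12,\frac32)$ and the restriction of $\tau_q$ to some interval $[0,z_0]$ is continuously differentiable, but (6) fails.*

*Proof.* We make the cylinders with $T$ just below $1$ too thin to be cut. Under $f$, let $T$ and $W$ be independent and uniform on $(\frac12,\frac32)$ and $(0.01,0.02)$. Put
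$$X=W\ \text{ if }T\ge1,\qquad X=We^{-(1-T)^{-4}}\ \text{ if }T<1,$$
and let $H>0$ solve $p(H;X)=T$. Then $(X,H)$ has a density, and A1 and A2 hold.

For $T\ge1$, $\Delta$ is a smooth function of $(T,W)$ that vanishes at $T=1$ and has $\partial_T\Delta>0$. So $\Delta$ has a smooth density $\psi$ on some interval $[0,2z_0]$. By (14),
$$2m\,\tau_q(z)=\int_0^{2z_0-z}v^{-1/2}\psi(z+v)\,dv+E_f[\kappa(\Delta-z);\,\Delta>2z_0],$$
which is continuously differentiable on $[0,z_0]$.

Let $\eta=(\ln n)^{-1/3}$. Cut cylinders have density $\sqrt x f(x,h)/m$, so
$$P(1-\eta<T<1)\lesssim e^{-(\ln n)^{4/3}/2}=o(1/n).$$
With probability tending to one, the sample contains no such cylinder. A cylinder with $T\le u$ contributes nothing to $\widetilde N_n(u)$. On $[1-\eta,\infty)$, then, $\widetilde N_n$ is the average of the processes $\kappa(Z_i-q(H_i;u))1_{[T_i\ge1]}$.

These processes have mean $N(\max(u,1))\le N(1)$ and vanish for $u\ge\frac32$. Their integrals over $[\frac12,\frac32]$ are uniformly bounded, because $Z$ is bounded and, for $T\ge1$, $H$ lies in a compact subset of $(0,\infty)$. Lemma 2 gives, uniformly in $v\ge1$,
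$$U_n(v)-U_n(1-\eta)\le N(1)(v-1+\eta)+O_P(n^{-1/2}).$$
Take for $v$ the first point of $[1,\infty)$ at which $U_n^*=U_n$. Since $U_n^*$ is concave, and affine on $[1,v]$,
$$\widehat N_n(1)\le\frac{U_n(v)-U_n(1-\eta)}{v-1+\eta}\le N(1)+O_P(n^{-1/2}/\eta)=N(1)+o_P(\delta).$$
As $\tau>0$, this contradicts (6). ∎

**Proposition 3.** *If $t=0$ and $\tau<\infty$, then (6) fails.*

*Proof.* Here $D=Z$, and $P(Z\le z)\sim\tau z$ by Proposition 1. Since $U_n^*\ge U_n$, with equality at $0$,
$$\widehat N_n(0)\ge\widetilde N_n(0)\ge\frac1n\sum_{i=1}^n\kappa_{1/n}(Z_i)=N(0)+\xi_n(1/n)-O(n^{-1/2}).$$
Apply Lemma 1 with $\theta=1$. With $\Phi$ the standard normal distribution function, for every $x>0$,
$$\liminf_{n\to\infty}P\bigl(\widehat N_n(0)-N(0)>x\delta\bigr)\ge1-\Phi\bigl(x/\sqrt\tau\bigr)>1-\Phi\bigl(x/\sqrt{\tau/2}\bigr).\qquad∎$$

For example, if $T=X$ is standard exponential, then $\tau_q(z)=e^{-z}$ for $z\ge0$. This model meets the hypotheses of MSJ at $t=0$, with derivatives at the boundary taken from the right.

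## References

Gili, F., Jongbloed, G. and van der Vaart, A. (2023). Adaptive and efficient isotonic estimation in Wicksell's problem. arXiv:2310.05463.

Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. *Ann. Statist.* **23** 1518–1542.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

McGarrity, K. S., Sietsma, J. and Jongbloed, G. (2014). Nonparametric inference in a stereological model with oriented cylinders applied to dual phase steel. *Ann. Appl. Stat.* **8** 2538–2566. arXiv:1503.01305.

Pollard, D. (1990). *Empirical Processes: Theory and Applications.* IMS, Hayward, CA.

Sen, B. and Woodroofe, M. (2012). Bootstrap confidence intervals for isotonic estimators in a stereological problem. *Bernoulli* **18** 1249–1266.

Wang, X. and Woodroofe, M. (2007). A Kiefer–Wolfowitz comparison theorem for Wicksell's problem. *Ann. Statist.* **35** 1559–1575.

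Wicksell, S. D. (1925). The corpuscle problem. *Biometrika* **17** 84–99.
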